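# Sampling of Trigonometric Polynomials With Unequal Sensors and the Threshold for Tight Arrangement

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider estimating a trigonometric polynomial with $D$ coefficients from $N$ sensors whose noise variances are known but unequal. An arrangement is *tight* if it attains the frame-theoretic lower bound on the mean-squared error (MSE). Identical sensors have a tight arrangement whenever $N\ge D$. We prove that in two dimensions, with bandwidths $M_1,M_2\ge1$, the variances that admit a tight arrangement form a set of positive measure if and only if $N\ge D+4M_1M_2$. In dimensions $d\ge3$ we bound the threshold without determining it. It is always below $2D$, although counting equations suggests about $2^dD/d$ for large bandwidths.**

***Index Terms*—Bandlimited signals, cubature, multidimensional sampling, sensor networks, singular curves, tight frames.**

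## I. Introduction

The sensors in a network are rarely of exactly the same quality. Their noise levels can be measured, and one may hope to compensate for the differences by choosing where each sensor goes. This letter asks how many sensors are needed for exact compensation to be possible.

For identical sensors, Deshpande, Sarma and Goyal [1], extending [2], construct many arrangements that give tight frames and hence minimum MSE. Lattice designs (see [3]) supply such an arrangement for every $N\ge D$. For unequal sensors, frame theory alone raises no obstacle. A tight frame of $N$ vectors in $\mathbb C^D$ with prescribed squared norms exists whenever none exceeds $1/D$ of their sum [4]. If the frame vectors were unrestricted, one spare sensor would therefore absorb any small mismatch.

We show that, for samples of a two-dimensional field, the number of spare sensors required is exactly $4M_1M_2$. With fewer, almost every choice of noise levels has no tight arrangement anywhere on the torus. With that many, an open set of noise levels has one. A field with $3\times3$ coefficients thus needs 13 sensors instead of 9, and for large bandwidths the count nearly doubles. These statements concern exact attainment of the bound; a small mismatch causes only a small excess MSE.

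The closest earlier work is on cubature with prescribed weights. Ehler *et al.* [5] show that on a compact manifold, weights of size $O(1/N)$ can be realized once $N$ exceeds a sufficiently large constant times the dimension of the polynomial space. That result gives the order of growth but not the threshold. Bartel *et al.* [6] construct tight frames with freely chosen weights, and Wind-Andersen [7] asks when a change of weights can cancel a displacement of the nodes. To our knowledge, the exact threshold in two dimensions is new.

The threshold agrees with a count of equations and unknowns, but such a count proves nothing here. It is wrong for identical sensors, and we show that for $d\ge3$ it fails even on open sets of noise levels. Our lower bound adapts the classical dimension estimate of Severi and Zariski for families of singular curves [8].

Section II states the problem and Section III collects the geometric tools. Section IV determines the threshold in two dimensions and bounds it in higher dimensions.

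## II. Problem Formulation

Let $\mathcal T^d=\mathbb R^d/\mathbb Z^d$ with $d\ge2$, and write $e_k(x)=e^{j2\pi k\cdot x}$. Fix bandwidths $M_1,\dots,M_d\ge1$, and put $n_l=2M_l+1$ and $D=\prod_l n_l$. As in [1], the field is a combination of the $D$ functions $e_k/\sqrt D$ with $|k_l|\le M_l$.

An *arrangement* is a list $X=(x_1,\dots,x_N)$ of locations, not necessarily distinct. Let $\mathbf V$ be the $N\times D$ matrix of values of the basis functions at these locations. The measurement errors have mean zero and are uncorrelated, and the $i$th has known variance $\sigma_i^2$. We call $w_i=\sigma_i^{-2}$ the *weight* of sensor $i$ and put $W=\sum_iw_i$.

The matrix $\mathbf T=\mathbf V^*\mathrm{diag}(w)\mathbf V$ has trace $W$. The best linear unbiased estimator of the coefficients therefore has

$$\mathrm{MSE}=\frac1D\,\mathrm{trace}\,\mathbf T^{-1}\ge\frac DW, \tag{1}$$

with equality exactly when $\mathbf T=(W/D)\mathbf I$. In that case we call $X$ *tight* for $w$.

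Let $B=\{k\in\mathbb Z^d:|k_l|\le n_l-1\text{ for all }l\}$, and let $\mathcal P$ be the space of real trigonometric polynomials with frequencies in $B$. Reading off the entries of $\mathbf T$ shows that $X$ is tight if and only if

$$\sum_{i=1}^Nw_i\,p(x_i)=W\int_{\mathcal T^d}p\qquad\text{for all }p\in\mathcal P. \tag{2}$$

Rigid translations preserve (2). The *threshold* $N^*$ is the least $N$ for which the vectors $w\in(0,\infty)^N$ admitting a tight arrangement form a set of positive measure.

Call $X$ *degenerate* if some nonconstant $p\in\mathcal P$ has $\nabla p(x_i)=0$ for every $i$. Condition (2) consists of $|B|-1$ real equations, one for each element of a basis of the mean-zero part of $\mathcal P$. Their Jacobian with respect to $X$ has rank $|B|-1$ exactly when $X$ is nondegenerate.

## III. Geometry Review

We use the coordinates $z_l=e^{j2\pi x^{(l)}}$, where $x^{(l)}$ is the $l$th coordinate of $x$. Trigonometric polynomials then become Laurent polynomials, and tightness and degeneracy become semialgebraic conditions.

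*Theorem 1 ([9]):* Projections of semialgebraic sets are semialgebraic. A semialgebraic subset of $\mathbb R^N$ either contains an open ball or lies in the zero set of a nonzero polynomial. If the projection of a semialgebraic set $A\subset\mathbb R^N\times\mathbb R^L$ to $\mathbb R^N$ contains an open ball, then $A$ contains the graph of a $C^1$ semialgebraic map defined on some open ball.

For $d=2$, write $\deg_l h$ for the largest exponent of $z_l$ in $h$. We call $h$ *squarefree* if it has no repeated irreducible factor in $\mathbb C[z_1^{\pm1},z_2^{\pm1}]$, and *singular* at $x$ if $h(x)=0$ and $\nabla h(x)=0$. The next lemma is a form of the classical theorem on adjoint curves.

*Lemma 2:* Let $h$ be a nonconstant squarefree real trigonometric polynomial on $\mathcal T^2$. Let $\mathcal Q$ be the space of real trigonometric polynomials $q$ with $\deg_lq\le\deg_lh$ for $l=1,2$. Then $h$ has finitely many singular points, and elements of $\mathcal Q$ take arbitrary real values at them. Every $q\in\mathcal Q$ sufficiently close to $h$ is squarefree and has the same degrees.

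*Proof:* Put $a=\deg_1h$ and $b=\deg_2h$. Since $h$ is real, the polynomial $z_1^az_2^bh$ has bidegree exactly $(2a,2b)$ and is divisible by neither variable. It thus defines a reduced curve $\Gamma$ on $S=\mathbb P^1\times\mathbb P^1$. A reduced curve has finitely many singular points, and reducedness is an open condition in a linear system.

Let $\pi:\Gamma'\to\Gamma$ be the normalization. The adjoint ideal $\mathcal A\subset\mathcal O_S$ of $\Gamma$ vanishes exactly at the singular points. By [10, Prop. 9.3.48], twisted by $-K_S$, there is an exact sequence

$$0\to\mathcal O_S\to\mathcal A\otimes\mathcal O_S(\Gamma)\to\pi_*\mathcal O_{\Gamma'}(K_{\Gamma'}-\pi^*K_S)\to0 .$$

We have $H^1(\mathcal O_S)=0$. The last term also has vanishing $H^1$, because $-K_S$ has positive degree on every component of $\Gamma'$. Hence $H^1(\mathcal A\otimes\mathcal O_S(\Gamma))=0$, so polynomials of bidegree at most $(2a,2b)$ take arbitrary values at the singular points. Divide by $z_1^az_2^b$ and take real parts. ■

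## IV. Unequal Sensors and Tight Arrangements

A *flexible family* is a $C^1$ semialgebraic map $w\mapsto X(w)$, defined on an open ball in $(0,\infty)^N$, such that $X(w)$ is tight for $w$ and has distinct locations.

Given such a family, consider the translated locations $x_i(w)+\tau$. A variation $(\dot w,\dot\tau)$ at $\tau=0$ produces velocities $\dot x_i$, and differentiating (2) gives

$$\sum_i\big[\dot w_i\,p(x_i)+w_i\,\nabla p(x_i)\cdot\dot x_i\big]=\dot W\int p,\qquad p\in\mathcal P. \tag{3}$$

*Lemma 3:*

(a) If the weights of $N$ sensors that admit a tight arrangement have positive measure, there is a flexible family with at most $N$ sensors. If the weights that admit a degenerate tight arrangement have positive measure, the family can be chosen with all members degenerate.

(b) If $X$ belongs to a flexible family and $p\in\mathcal P$ has zero gradient at every sensor, then $p(x_i)=\int p$ for every $i$.

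*Proof:* For (a), Theorem 1 gives a $C^1$ semialgebraic choice of arrangement on a ball. On a smaller ball, the same sensors coincide throughout. Fix all but one weight in each group of coincident sensors, and replace the group by one sensor carrying its total weight. This affects neither tightness nor degeneracy. Part (b) follows from (3), because $\dot w$ is arbitrary. ■

### A. The Lower Bound in 2-D

For $d=2$, write $n=n_1$ and $m=n_2$, and put

$$N_0=nm+(n-1)(m-1)=D+4M_1M_2 .$$

Then $|B|=(2n-1)(2m-1)=2N_0-1$.

*Theorem 4:* Let $d=2$ and $N\ge1$. For every $w\in(0,\infty)^N$ outside the zero set of a certain nonzero polynomial, all tight arrangements are nondegenerate. For such $w$:

1) if $N<N_0$, there is no tight arrangement;
2) if $N=N_0$, there are at most finitely many up to rigid translation;
3) if $N>N_0$, they form a compact manifold, possibly empty, of dimension $2(N-N_0)+2$.

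*Proof:* Suppose the first assertion fails. By Theorem 1 and Lemma 3(a), there is a flexible family all of whose members are degenerate. We derive from it a family of singular curves that is too large to exist.

*Step 1: A squarefree curve.* For each $w$, take a nonconstant $p\in\mathcal P$ with zero gradient on $X(w)$, and subtract its mean. By Lemma 3(b), $p$ is singular at every sensor.

Factor $p=c^2h_0$ in the Laurent ring, with $h_0$ squarefree. The factor $c$ is unique up to a unit, and conjugation on the torus fixes $p$. Hence $\bar c$ is a unit multiple of $c$, and

$$p=|c|^2h$$

with $h$ real and squarefree.

Let $\mathcal Q$ be the space of real trigonometric polynomials with degrees at most those of $h$. Degrees add under multiplication, so $|c|^2\mathcal Q\subset\mathcal P$. Applying (2) to $|c|^2$ shows that

$$I=\{i:c(x_i)\ne0\}$$

is nonempty. Put $r=|I|$. The polynomial $h$ is singular at $x_i$ for $i\in I$, so it is nonconstant and Lemma 2 applies. For $i\notin I$, every element of $|c|^2\mathcal Q$ is singular at $x_i$.

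Let $s$ be the dimension of the space of $q\in\mathcal Q$ that are singular at all $x_i$ with $i\in I$. There are finitely many possibilities for $(\mathcal Q,I,s)$, and each occurs on a semialgebraic set of weights. After shrinking the ball, we may assume that one possibility occurs throughout. Fix a point $w^0$ of the ball, together with its $c$ and $h$.

*Step 2: Many curves have the same singular points.* For $q\in\mathcal Q$, apply (2) to the partial derivatives of $|c|^2q$. This gives

$$\sum_{i\in I}w_i\,\nabla(|c|^2q)(x_i)=0 .$$

At most $2r-2$ linear conditions on $q$ therefore make the gradient of $|c|^2q$ vanish at all sensors. By Lemma 3(b), the one further condition $\int|c|^2q=0$ makes its values vanish too. Such a $q$ is singular at every $x_i$ with $i\in I$. Hence

$$s\ge\dim\mathcal Q-2r+1. \tag{4}$$

*Step 3: The singular points move with $r+1$ parameters.* Choose $i_0\in I$. Vary only $\tau$ and the $r-1$ weights indexed by $I\setminus\{i_0\}$. We claim that the map from these $r+1$ parameters to

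$$y=(x_i(w)+\tau)_{i\in I}$$

is an immersion at $(w^0,0)$.

Suppose that $\dot x_i=0$ for all $i\in I$. Equations (2) and (3), applied to $|c|^2q$, give

$$\sum_{i\in I}\Big(\dot w_i-\frac{\dot W}{W}w_i\Big)|c(x_i)|^2q(x_i)=0\qquad\text{for all }q\in\mathcal Q.$$

By Lemma 2, $\dot w_i=w_i\dot W/W$ for every $i\in I$. Taking $i=i_0$ gives $\dot W=0$. Thus $\dot w=0$, and then $\dot\tau=0$. This proves the claim, so locally the configurations $y$ form a $C^1$ manifold $\mathcal M$ of dimension $r+1$.

*Step 4: The contradiction.* Let

$$\mathcal Y=\{(y,q)\in\mathcal M\times\mathcal Q:\ q\text{ is singular at every }y_i\}.$$

Because $\mathcal Q$ is translation invariant, $\mathcal Y$ is a $C^1$ vector bundle of rank $s$ over $\mathcal M$. By (4),

$$\dim\mathcal Y\ge\dim\mathcal Q-r+2 .$$

Restrict to a neighborhood of the point given by $w^0$ and $h$, small enough that Lemma 2 applies to each $q$. The projection $(y,q)\mapsto q$ then has finite fibers.

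Differentiating $q(y_i)=0$ along $\mathcal Y$ and using $\nabla q(y_i)=0$ gives $\dot q(y_i)=0$. By Lemma 2, these are $r$ independent conditions on $\dot q$. The projection therefore has rank at most $\dim\mathcal Q-r$. Near a point where its rank is maximal, the constant rank theorem gives fibers of dimension at least two. This contradicts their finiteness and proves the first assertion.

For $w$ outside the exceptional set, the tight arrangements thus form a compact manifold. If it is nonempty, its dimension is $2N-(2N_0-2)$. The two-dimensional group of translations acts freely on it, which gives 1)–3). ■

### B. Attaining the Bound in 2-D

We start from a lattice that, for $n=m$, is that of the perfect Lee codes of Golomb and Welch [11]. It can be degenerate when $n\ne m$, so we deform its defining equations by Blaschke factors. Equations of this kind also occur in the construction of Fourier quasicrystals [12].

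*Theorem 5:* Let $d=2$ and $N\ge N_0$. Then a nonempty open set of weights admits tight arrangements. For $N=N_0$, there are such open sets arbitrarily close to equal weights. If in addition

$$\gcd(n,m-1)=\gcd(n-1,m)=1,$$

as holds when $M_1=M_2$, then all weights of $N_0$ sensors sufficiently close to equal admit a tight arrangement.

*Proof:* By the implicit function theorem, a nondegenerate tight arrangement persists under all small changes of its weights. Splitting a sensor into several at the same location preserves tightness and nondegeneracy. It therefore suffices to construct nondegenerate tight arrangements of $N_0$ sensors with weights arbitrarily close to equal, and exactly equal under the gcd condition.

*Step 1: The lattice.* Put

$$u=(n,1-m),\qquad v=(n-1,m),\qquad\Lambda=\mathbb Zu+\mathbb Zv .$$

The index of $\Lambda$ in $\mathbb Z^2$ is $N_0$, so the group $X_0=\{x:e_u(x)=e_v(x)=1\}$ has $N_0$ points. Define the integer rectangles

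$$R_u=[1,n-1]\times[1-m,0],\qquad R_v=[0,n-1]\times[1,m-1].$$

The four sets $R_u$, $R_u-u$, $R_v$ and $R_v-v$ partition $B\setminus\{0\}$.

Let $\alpha,\beta$ be nonzero integers. If their signs agree, the first coordinate of $\alpha u+\beta v$ has magnitude at least $2n-1$. Otherwise the second has magnitude at least $2m-1$. It follows that

$$\Lambda\cap(B-B)=\{0,\pm u,\pm v\},\qquad\Lambda\cap B=\{0\},$$

and that no coset of $\Lambda$ contains three points of $B$. Since $|R_u|+|R_v|=N_0-1$, every nonzero coset meets $B$ in exactly one pair $\{k,k-t\}$, where $t\in\{u,v\}$ and $k\in R_t$. We call $t$ the *type* of the coset.

*Step 2: The deformation.* Put $s_u=(0,M_2)$ and $s_v=(-M_1,0)$. For small real $\epsilon$, consider the two equations

$$e_t(x)=\frac{1+\epsilon e_{-s_t}(x)}{1+\epsilon e_{s_t}(x)},\qquad t\in\{u,v\}. \tag{5}$$

Both sides have modulus one. Taking arguments and applying the implicit function theorem continues $X_0$ to a set $X_\epsilon\subset\mathcal T^2$ of $N_0$ solutions.

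For $k\in R_t$, the polynomial

$$A_k=e_k+\epsilon e_{k+s_t}-e_{k-t}-\epsilon e_{k-t-s_t}$$

vanishes on $X_\epsilon$ and has all its frequencies in $B\setminus\{0\}$. At $\epsilon=0$, these $N_0-1$ polynomials are independent, and evaluation from $\mathcal P\otimes\mathbb C$ to $\mathbb C^{X_\epsilon}$ is onto. Both facts persist for small $\epsilon$. Counting dimensions, the $A_k$ form a basis of the kernel of evaluation.

The integral vanishes on this kernel, so there are unique $w_i$ with $\sum_iw_ip(x_i)=\int p$ for all $p\in\mathcal P\otimes\mathbb C$. Uniqueness makes them real. They tend to $1/N_0$ as $\epsilon\to0$, so they are positive, and $X_\epsilon$ is tight for them.

*Step 3: Degeneracy as a linear system.* Suppose that $p\in\mathcal P$ has zero gradient on $X_\epsilon$. Then

$$\nabla p=\sum_k\xi_kA_k,\qquad\xi_k\in\mathbb C^2 .$$

Write $[\cdot,\cdot]$ for the determinant of two vectors. The coefficient of $e_\ell$ in a gradient is parallel to $\ell$, so its determinant with $\ell$ is zero. One such equation for each $\ell\in B\setminus\{0\}$ gives a square system

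$$(L_0+\epsilon L_1)\,\xi=0. \tag{6}$$

If this matrix is invertible, then $p$ is constant and $X_\epsilon$ is nondegenerate.

Group the unknowns and equations by cosets of $\Lambda$. Then $L_0$ is block diagonal, and its block at $k\in R_t$ is

$$\xi_k\mapsto\big([k,\xi_k],\,-[k-t,\xi_k]\big).$$

The matrix $L_1$ connects this unknown only to equations in the cosets of $k\pm s_t$.

The block is singular exactly when $k=\lambda t$ for some $\lambda$. We call such a $k$ *exceptional*. Then $0<\lambda<1$, and $\lambda\ne1/2$ because $n$ and $m$ are odd. The kernel of the block is spanned by $t$, and its range is annihilated by

$$\varphi_k(y,y')=\frac y\lambda+\frac{y'}{\lambda-1}.$$

Under the gcd condition there is no exceptional point, and $\epsilon=0$ completes the proof.

In general, collect the kernel vectors as the columns of $\Psi$ and the functionals $\varphi_k$ as the rows of $\Phi$. Let $L_0^\dagger$ be the pseudoinverse of $L_0$, which is block diagonal. For small $\epsilon$, the matrix in (6) is invertible exactly when its Schur complement

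$$\epsilon\,\Phi L_1\Psi-\epsilon^2\,\Phi L_1L_0^\dagger L_1\Psi+O(\epsilon^3) \tag{7}$$

is invertible.

*Step 4: Exceptional points do not interact to second order.* Put $\gamma=\gcd(n,m-1)$ and $\gamma'=\gcd(n-1,m)$. Write $u/\gamma=(a,-b)$ and $v/\gamma'=(a',b')$. These two vectors generate a lattice $\Lambda_0$ containing $\Lambda$ and all exceptional points. The integers $a,b,a',b'$ are positive, $a'$ and $b$ are even, and $\gcd(a,a')=\gcd(b,b')=1$. Hence $\Lambda_0$ meets each coordinate axis in the multiples of

$$\nu=ab'+a'b>1 .$$

From $\gamma a-\gamma'a'=1$ and $\gamma'b'-\gamma b=1$ we obtain

$$\gamma(ab'-a'b)=a'+b',\qquad\gamma'(ab'-a'b)=a+b .$$

Thus $\gamma\le a'+b'<\nu$ and $\gamma'\le a+b<\nu$. We now exclude three cases.

- If $2s_u=(0,m-1)$ lies in $\Lambda_0$, so does $(n,0)$. Then $\nu$ divides $\gamma$, which is impossible.
- If $2s_v=(1-n,0)$ lies in $\Lambda_0$, so does $(0,m)$. Then $\nu$ divides $\gamma'$, which is impossible.
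- Modulo $\Lambda$, we have $2(s_u+s_v)\equiv(1,0)$ and $2(s_u-s_v)\equiv(0,-1)$. Neither lies in $\Lambda_0$.

So none of $s_u$, $s_v$, $2s_u$, $2s_v$, $s_u\pm s_v$ lies in $\Lambda_0$. The first term of (7) therefore vanishes. The second term is diagonal, and its entry at $k=\lambda t$ comes only from a step $\pm s_t$ followed by the opposite step. The intermediate coset is nonexceptional and must have type $t$.

*Step 5: The diagonal entries.* The definitions of the rectangles show that the coset of $k+s_t$ has type $t$ exactly when $\lambda>1/2$. The coset of $k-s_t$ has type $t$ exactly when $\lambda<1/2$. Set $\xi_k=t$.

- *Case 1:* $\lambda>1/2$. Put $\ell=k+s_t$. To first order, the equations of this coset are $[\ell,\xi_\ell+\epsilon t]=0$ and $[\ell-t,\xi_\ell]=0$. Thus $\xi_\ell=\epsilon(\ell-t)$. This adds $-\epsilon[k-t,\xi_\ell]$ to the equation at $k-t$, and applying $\varphi_k$ gives $-\epsilon^2[t,s_t]$.
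- *Case 2:* $\lambda<1/2$. Put $\ell=k-s_t$. The equations are $[\ell,\xi_\ell]=0$ and $[\ell-t,\xi_\ell+\epsilon t]=0$. Thus $\xi_\ell=-\epsilon\ell$. This adds $\epsilon[k,\xi_\ell]$ to the equation at $k$, and applying $\varphi_k$ gives $\epsilon^2[t,s_t]$.

Since $[u,s_u]=nM_2$ and $[v,s_v]=mM_1$ are nonzero, (7) is $\epsilon^2$ times an invertible diagonal matrix, plus $O(\epsilon^3)$. Hence $X_\epsilon$ is nondegenerate for all small $\epsilon\ne0$. ■

Theorems 4 and 5 together determine the threshold.

*Corollary 6:* For $d=2$ and all $M_1,M_2\ge1$, we have $N^*=D+4M_1M_2$.

### C. The Threshold in Higher Dimensions

The upper bound below uses the standard substitution behind Korobov lattices; see [13] for its use in sampling along curves.

*Theorem 7:* For $d\ge3$,

$$\Big(1+\frac1d\Big)\prod_{l=1}^d(n_l-1)\ \le\ N^*\ \le\ 2D-n_1-\frac D{n_1}+1 .$$

*Proof:* Map $\mathcal T^2$ into $\mathcal T^d$ by

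$$(x,y)\mapsto(x,\ y,\ n_2y,\ \dots,\ n_2\cdots n_{d-1}y).$$

A nonzero frequency $k\in B$ becomes $(k_1,\ k_2+n_2k_3+\cdots)$. This is nonzero, and its second coordinate has magnitude less than $D/n_1$. A tight planar arrangement for $(n,m)=(n_1,D/n_1)$ thus maps to a tight arrangement with the same weights. Theorem 5 gives the upper bound.

For the lower bound, take a flexible family with $N\le N^*$ sensors and fix one member. Let $\mathcal E$ be the span of the $e_k$ with $0\le k_l\le n_l-2$. Its dimension is $D'=\prod_l(n_l-1)$. Applying (2) to squared moduli shows that no nonzero element of $\mathcal E$ vanishes at all sensors. So there is a set $I$ of $D'$ sensors with Lagrange polynomials $f_i\in\mathcal E$.

For $i\in I$, the functions

$$|f_i|^2\qquad\text{and}\qquad|f_i|^2\sin2\pi\big(x^{(l)}-x_i^{(l)}\big),\quad l=1,\dots,d,$$

lie in $\mathcal P$. Their values and gradients vanish at the other sensors of $I$, and their combinations have arbitrary value and gradient at $x_i$.

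The variations $(\dot w,\dot\tau)$ with $\dot W=0$ form a space of dimension $N-1+d$. If $\dot w_i$ and $\dot x_i$ vanish for all $i\notin I$, then inserting these functions in (3) shows that they vanish for $i\in I$ too. The variation is then zero. Hence

$$N-1+d\le(d+1)(N-D'),$$

which gives $N\ge(1+1/d)D'$. ■

A nondegenerate arrangement needs $dN\ge|B|-1$, and $|B|/D\to2^d$ as all bandwidths grow. For $d\ge3$ and large bandwidths, Theorem 7 therefore gives an open set of weights whose tight arrangements exist and are all degenerate. The first assertion of Theorem 4 does not extend beyond the plane.

### D. Open Question

We do not know whether $N^*/D\to2$ for fixed $d\ge3$ as all bandwidths grow. The following result shows that a smaller limit cannot come from a flexible family passing through a lattice.

*Proposition 8:* If a flexible family of $N$ sensors contains a subgroup of $\mathcal T^d$, then $N\ge1+2^{1-d}(|B|-1)$.

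*Proof:* The annihilator $\Lambda$ of the subgroup has index $N$, and $\Lambda\cap B=\{0\}$ by (2). Let $C$ be the intersection of a nonzero coset with $B$.

Suppose there are coefficients $c_k$, $k\in C$, with $\sum c_k=1$ and $\sum c_kk=0$. Then $\sum c_ke_k$ has mean zero, and it has zero gradient and nonzero value at every sensor. This contradicts Lemma 3(b), applied to its real and imaginary parts. So the affine hull of $C$ misses the origin, and the differences of points of $C$ generate a lattice $\Lambda'\subset\Lambda$ of rank at most $d-1$.

If two points of $C$ are congruent modulo $2\Lambda'$, half their difference lies in $\Lambda\cap B$, so they are equal. Hence $|C|\le2^{d-1}$. Summing over the $N-1$ nonzero cosets proves the claim. ■

## V. Conclusions

In the plane, tight arrangements with fewer than $D+4M_1M_2$ sensors depend on algebraic relations among the noise levels, such as equality. Exactly $4M_1M_2$ spare sensors are needed before the MSE bound can be attained on an open set of noise levels. In higher dimensions fewer than $2D$ sensors suffice for an open set, and the exact threshold remains to be found.
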